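\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\agg}{\mathrm{Agg}}
\newcommand{\loo}{\mathrm{LOO}_S}
\newcommand{\mlsa}{\mathrm{MLSA}}

\title{A Simpler Proof of the Oracle Inequality for\\ Level-Set Aggregation via Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
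In transductive leave-one-out (LOO) prediction, each label of a fixed sample is predicted from the other labels and all the covariates. Qian and Xu showed that their \emph{Median of Level-Set Aggregation} (MLSA) satisfies a multiplicative oracle inequality whenever the empirical level sets grow slowly at a majority of tolerances.

We prove their theorem, at full strength and with no auxiliary lemma, by drawing one random hypothesis of nearly minimal empirical risk. Rejection sampling shows that its expected loss at every held-out point is at least a constant times the loss of MLSA. For a finite class $\cH$, a loss bounded by $\Delta$, and the tolerances $\Delta,2\Delta,\dots,K\Delta$, the same draw gives
\[
\loo(\mlsa)\;\le\;\frac{2c\,|\cH|^{4/K}}{n}\Bigl(\min_{h\in\cH}L_S(h)+(K+1)\Delta\Bigr),
\]
where $c=1$ for averaging under a convex loss and $c=2$ for majority vote. The $\log|\cH|/n$ rate thus follows with no growth condition to verify. The applications to classification, regression, density estimation, and logistic regression each take a few lines.
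\end{abstract}

\section{Introduction}
\label{sec:intro}

Leave-one-out prediction in the transductive model concerns one fixed sequence $S=\{(x_i,y_i)\}_{i=1}^n$. The labels are hidden one at a time. An algorithm $\mathcal A$ sees everything except $y_i$, returns a guess $\hat y_i$, and is charged
\[
\loo(\mathcal A):=\frac1n\sum_{i=1}^n\ell(\hat y_i,y_i).
\]
A multiplicative oracle inequality bounds this quantity, for every $S$, by a constant times the average loss of the best hypothesis in a class $\cH$, plus a complexity term divided by $n$.

For binary classes of VC dimension $d$, \citet{hlw} obtained the bound $d/n$ on realizable samples, and \citet{long} proved a multiplicative inequality for arbitrary labels. \citet{fw} treated linear regression and some parametric density models. \citet{qx} introduced MLSA as a common method for such problems. Their main result (Theorem~6) is a multiplicative inequality for MLSA under a growth condition on the level sets of the empirical risk.

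Later work has reached leading constant one with other predictors. \citet{hrw} did so with exponential weights for bounded, Lipschitz, strongly convex losses. Allowing a square-root term in the remainder, \citet{mqz} did so for VC classes, and \citet{gq} for finite classes under bounded losses that are continuous nondecreasing functions of the absolute error. These results do not bound the error of MLSA, and the original proof of the MLSA theorem is the only one we know of.

That proof first establishes an oracle inequality at each tolerance where growth is slow (Proposition~4). It then transfers these inequalities to the median by bounding a double sum from above and below. Reaching the $\log|\cH|/n$ rate takes a third stage, which sorts the tolerances into good and bad ones and counts the bad ones by doubling along a subsequence.

Our aim is to replace these stages by the estimate of a single probability. We draw one hypothesis from a random full-sample level set, so that its total loss is small by construction, and let each held-out point accept or reject it. An accepted draw is, in expectation and up to a constant, no better at that point than MLSA. It remains only to see that acceptance is likely. This gives three results.
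\begin{enumerate}
\item We prove the main theorem of \citet{qx} directly from its hypotheses (Theorem~\ref{thm:main}). The proof covers all quasiconvex losses and gives a slightly smaller constant.
\item For finite classes, a telescoping product bounds the acceptance probability (Theorem~\ref{thm:finite}). The growth threshold, the division into good and bad tolerances, and the counting arguments (their Lemmas~7, 9, and~12) all disappear. With the same algorithm and grids, the leading constant falls from $8c$ to $3c$.
\item For logistic regression, shrinking a level set toward the minimizer replaces the ellipsoid estimates (their Lemmas~15--17). The remainder is $O(d\,rR/n)$ in dimension $d$, where $r$ and $R$ bound the norms of the parameter and the covariates.
\end{enumerate}

The ingredients have clear precedents. The algorithm, the inclusions between level sets, and the use of the median are due to \citet{qx}. The factor two lost by a median is familiar from the comparison of a majority vote with a random voter; see \citet{germain}. Comparing every LOO prediction with one full-sample distribution and then summing is also the plan of \citet[Proposition~3]{hrw}, who use the Gibbs distribution. The random radius and the AM--GM telescoping in Theorem~\ref{thm:finite} come from \citet[Lemma~3.1]{mn}, who build on \citet{ckr} and \citet{frt}. Random thresholds on the empirical risk also appear in replicable learning \citep{bun}. The shrinking argument is that of \citet{bk} and \citet{hak}.

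Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:mlsa} proves the two theorems. Sections~\ref{sec:class}--\ref{sec:logistic} contain the applications, on which the theorems do not depend.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The median of $K$ real numbers is the $\lceil K/2\rceil$-th smallest, so at most $K/2$ of them lie strictly on either side of it. For a measure $\mu$ and a set $\cG$ with $0<\mu(\cG)<\infty$, we denote by $\mu(\cdot\mid\cG)$ the normalized restriction of $\mu$ to $\cG$.

\medskip
Hypotheses $h\in\cH$ map covariates to a set of predictions $\cZ\subseteq\R$. The loss is nonnegative, and we abbreviate $\ell_i(z):=\ell(z,y_i)$. Put
\[
L_S(h):=\sum_{j=1}^n\ell_j(h(x_j)),\qquad
L_{S_{-i}}(h):=\sum_{j\ne i}\ell_j(h(x_j)),\qquad
L^\star:=\min_{h\in\cH}L_S(h).
\]
As in \citet{qx}, the empirical minima are taken to be attained, and all sets and functions to be measurable.

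The loss is \emph{quasiconvex} if
\[
\ell(z,y)\le\max\{\ell(u,y),\ell(v,y)\}\qquad\text{for all $y$ and all $u\le z\le v$ in $\cZ$.}
\]
Qian and Xu assume that $\ell(z,y)$ is either nondecreasing in $|z-y|$ or monotone in $z$. Both kinds of loss are quasiconvex, the first because $|z-y|\le\max\{|u-y|,|v-y|\}$. So is every loss that is convex in $z$.

\section{Median of Level-Set Aggregation via Rejection Sampling}
\label{sec:mlsa}

We first recall the algorithm. Its level sets, with and without the $i$-th observation, are
\[
\cH_t:=\{h\in\cH:L_S(h)\le L^\star+t\},\qquad
\cH_{t,i}:=\Bigl\{h\in\cH:L_{S_{-i}}(h)\le\min_{g\in\cH}L_{S_{-i}}(g)+t\Bigr\}.
\]
Given a $\cZ$-valued aggregation rule $\agg$ and a finite nonempty grid $\cT\subset\R_+$ with largest element $t_{\max}$, MLSA computes
\[
\hat y_{t,i}:=\agg(\cH_{t,i},x_i)\quad(t\in\cT),\qquad
\hat y_i:=\text{the median of }(\hat y_{t,i})_{t\in\cT}.
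\]

\begin{assumption}[Aggregation]
\label{ass:agg}
There are a measure $\mu$ on $\cH$ and a constant $c>0$ such that, for all $i\in[n]$ and all $\cG\subseteq\cH$ with $0<\mu(\cG)<\infty$,
\[
\ell_i(\agg(\cG,x_i))\;\le\;c\;\E_{h\sim\mu(\cdot\mid\cG)}\,\ell_i(h(x_i)).
\]
\end{assumption}

\subsection{The Oracle Inequality under Level-Set Growth}

The next condition combines Assumptions~2 and~5 of \citet{qx}. The two measures in the ratio are understood to be positive and finite, so that it is defined.

\begin{assumption}[Level-set growth]
\label{ass:growth}
For some $\Delta>0$, $C_g\ge1$, and $\rho>1/2$, there is a set $G\subseteq\cT$ with $|G|\ge\rho|\cT|$ such that, for all $t\in G$ and $i\in[n]$,
\[
\cH_{t-\Delta}\subseteq\cH_{t,i}\subseteq\cH_{t+\Delta}
\qquad\text{and}\qquad
\frac{\mu(\cH_{t+\Delta})}{\mu(\cH_{t-\Delta})}\le C_g.
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
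If the loss is quasiconvex and Assumptions~\ref{ass:agg} and~\ref{ass:growth} hold, then
\[
\loo(\mlsa)\;\le\;\frac{2\rho\,c\,C_g}{(2\rho-1)\,n}\bigl(L^\star+t_{\max}+\Delta\bigr).
\]
\end{theorem}

Theorem~6 of \citet{qx} has $2$ in place of $2\rho$ in the numerator. It follows because $\rho\le|G|/|\cT|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\tau$ uniformly from $G$, and then draw $\bh\sim\mu(\cdot\mid\cH_{\tau+\Delta})$. Say that the index $i$ \emph{accepts} if
\[
\text{(a)}\quad \ell_i(\hat y_{\tau,i})\ge\ell_i(\hat y_i)
\qquad\text{and}\qquad
\text{(b)}\quad \bh\in\cH_{\tau,i}.
\]
Given $\tau$ and acceptance, $\bh$ has law $\mu(\cdot\mid\cH_{\tau,i})$, since $\cH_{\tau,i}\subseteq\cH_{\tau+\Delta}$. By Assumption~\ref{ass:agg} and (a), its conditional expected loss at $i$ is at least $\ell_i(\hat y_i)/c$. Losses are nonnegative, so
\begin{equation}
\label{eq:key}
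\PP(i\text{ accepts})\;\ell_i(\hat y_i)\;\le\;c\;\E\,\ell_i(\bh(x_i)).
\end{equation}
By quasiconvexity, the predictions with smaller loss than the median $\hat y_i$ all lie strictly on one side of it, so (a) fails for at most $|\cT|/2\le|G|/(2\rho)$ values of $\tau$. Given $\tau$, (b) has probability at least $\mu(\cH_{\tau-\Delta})/\mu(\cH_{\tau+\Delta})\ge1/C_g$. Hence $\PP(i\text{ accepts})\ge(1-\frac1{2\rho})/C_g$. Now sum \eqref{eq:key} over $i$. The right side becomes $c\,\E L_S(\bh)$, which is at most $c\,(L^\star+t_{\max}+\Delta)$ because $\bh\in\cH_{\tau+\Delta}$.
\end{proof}

The original argument is also elementary, and it uses the same inclusions and the same property of the median. The saving here is that no oracle inequality for a single tolerance has to be proved or transferred. The median is compared with one random hypothesis at one point, and the sample is summed over only in the last step. Moreover, \eqref{eq:key} involves neither $C_g$ nor $\rho$. The growth condition is just one way to bound the acceptance probability, and for finite classes it can be bypassed.

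\subsection{Finite Classes without a Growth Condition}

The inclusions in Assumption~\ref{ass:growth} hold at every tolerance as soon as
\begin{equation}
\label{eq:osc}
|\ell_i(h(x_i))-\ell_i(g(x_i))|\le\Delta\qquad\text{for all }h,g\in\cH\text{ and }i\in[n].
\end{equation}
Indeed, the excess risk of $h$ is $\max_g\,(L_S(h)-L_S(g))$, and deleting one observation changes each of these differences, hence also their maximum, by at most $\Delta$.

\begin{theorem}
\label{thm:finite}
Let $\cH$ be finite, and let Assumption~\ref{ass:agg} hold for the counting measure. Suppose that the loss is quasiconvex and satisfies \eqref{eq:osc} with $\Delta>0$. For every integer $K\ge1$, the grid $\cT=\{\Delta,2\Delta,\dots,K\Delta\}$ gives
\[
\loo(\mlsa)\;\le\;\frac{2c\,|\cH|^{4/K}}{n}\bigl(L^\star+(K+1)\Delta\bigr).
\]
In particular, if $\Lambda\ge\max\{\log|\cH|,1/2\}$ and $K=\lfloor12\Lambda\rfloor$, then
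\begin{equation}
\label{eq:finite}
\loo(\mlsa)\;\le\;\frac{3c}{n}\bigl(L^\star+14\,\Delta\Lambda\bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The inclusions hold on all of $\cT$, so we may make the same draw with $G=\cT$, and \eqref{eq:key} holds. Put $m_k:=|\cH_{k\Delta}|\ge1$ and $w_k:=m_{k-1}/m_{k+1}\le1$. These ratios telescope:
\[
\prod_{k=1}^Kw_k=\frac{m_0m_1}{m_Km_{K+1}}\ge|\cH|^{-2}.
\]
Fix $i$, and let $A$ be the set of $k\in[K]$ for which (a) holds at $\tau=k\Delta$. As before, $|A|\ge K/2$, and (b) has probability at least $w_k$ given $\tau=k\Delta$. By the AM--GM inequality,
\[
\PP(i\text{ accepts})\;\ge\;\frac1K\sum_{k\in A}w_k
\;\ge\;\frac{|A|}{K}\Bigl(\prod_{k\in A}w_k\Bigr)^{1/|A|}
\;\ge\;\frac12\,|\cH|^{-4/K}.
\]
Summing \eqref{eq:key} over $i$ proves the first bound. For \eqref{eq:finite}, note that $K\ge10\Lambda$, $K+1\le14\Lambda$, and $2e^{2/5}<3$.
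\end{proof}

Inequality \eqref{eq:finite} is the $\log|\cH|/n$ bound announced in the abstract of \citet{qx}. The next three sections use their grids, with the number of tolerances rounded down to an integer.

\section{Application to Classification with \texorpdfstring{$0$--$1$}{0-1} Loss}
\label{sec:class}

Take $\cZ=\{0,1\}$, identify hypotheses that agree on $x_1,\dots,x_n$, and aggregate by majority vote.

\begin{corollary}
\label{cor:class}
Let $\cH$ have VC dimension $d\ge1$, and let $n\ge2$. Under the $0$--$1$ loss, the grid $\{1,\dots,\lfloor24d\log n\rfloor\}$ gives
\[
\loo(\mlsa)\le\frac{6L^\star+168\,d\log n}{n}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
When the majority errs, at least half of the voters err, so $c=2$. The loss is quasiconvex and satisfies \eqref{eq:osc} with $\Delta=1$. By the lemma of \citet{sauer}, $|\cH|\le\sum_{k\le d}\binom nk\le(n+1)^d\le n^{2d}$. Apply \eqref{eq:finite} with $\Lambda=2d\log n$.
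\end{proof}

The constants in \citet[Corollary~8]{qx} are $16$ and $400$. Predictors designed for binary labels avoid the factor $\log n$ \citep{long,mqz}.

\section{Application to Regression with Convex Loss}
\label{sec:reg}

Let $\cZ$ be an interval, and aggregate by averaging.

\begin{corollary}
\label{cor:reg}
Let $2\le|\cH|<\infty$, and let the loss be convex in the prediction with values in $[0,M]$, where $M>0$. The grid $\{M,2M,\dots,\lfloor12\log|\cH|\rfloor M\}$ gives
\[
\loo(\mlsa)\le\frac{3L^\star+42\,M\log|\cH|}{n}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Jensen's inequality gives $c=1$. Apply \eqref{eq:finite} with $\Delta=M$ and $\Lambda=\log|\cH|$.
\end{proof}

Corollary~10 of \citet{qx} has constants $8$ and $104$, and it also asks that the loss be monotone in distance.

\section{Application to Density Estimation with Log Loss}
\label{sec:density}

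Here the hypotheses form a class $\cP$ of densities. The density $p$ predicts the number $p(x_i)$, the loss is $\ell_i(z)=-\log z$, and we aggregate by averaging. To keep the loss nonnegative we assume $p(x_i)\in\cZ=(0,1]$, as holds for positive probability mass functions.

\begin{corollary}
\label{cor:density}
Let $2\le|\cP|<\infty$ and $M>0$, and suppose $|\log(p(x_i)/q(x_i))|\le M$ for all $p,q\in\cP$ and $i\in[n]$. The grid $\{M,2M,\dots,\lfloor12\log|\cP|\rfloor M\}$ gives
\[
\loo(\mlsa)\le\frac{3L^\star+42\,M\log|\cP|}{n}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
The loss is convex, so $c=1$, and the hypothesis on the ratios is \eqref{eq:osc} with $\Delta=M$. Apply \eqref{eq:finite} with $\Lambda=\log|\cP|$.
\end{proof}

This improves the constants $8$ and $104$ of \citet[Corollary~13]{qx}, where nonnegativity is a standing convention. Some such normalization is necessary. Rescaling the dominating measure shifts $\loo$ and $L^\star/n$ by the same arbitrary amount and leaves $M$ unchanged, which no bound with leading constant above one can survive.

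\section{Application to Logistic Regression}
\label{sec:logistic}

Let $r,R>0$, $y_i\in\{\pm1\}$, and $x_i\in\R^d$ with $\|x_i\|_2\le R$. Let $\mu$ be Lebesgue measure on the ball $\cH=\{\theta\in\R^d:\|\theta\|_2\le r\}$. The parameter $\theta$ predicts $1/(1+e^{-x_i^\top\theta})\in(0,1)$, with losses $\ell(z,1)=-\log z$ and $\ell(z,-1)=-\log(1-z)$. We aggregate by averaging the predictions with respect to $\mu$.

\begin{corollary}
\label{cor:logistic}
The grid $\{rR,2rR,\dots,16d\,rR\}$ gives
\[
\loo(\mlsa)\le\frac{6L^\star+102\,d\,rR}{n}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
The loss is convex in $z$, so $c=1$. The loss of any $\theta\in\cH$ at any sample point lies between $\log(1+e^{-rR})$ and $\log(1+e^{rR})$. These differ by $rR$, so \eqref{eq:osc} holds with $\Delta=rR$.

Let $\theta^\star$ minimize $L_S$ over $\cH$, let $t\ge(4d-1)\Delta$, and put $\lambda:=(t-\Delta)/(t+\Delta)\ge1-\frac1{2d}$. Since $\cH$ and $L_S$ are convex, the map $\theta\mapsto\theta^\star+\lambda(\theta-\theta^\star)$ sends $\cH_{t+\Delta}$ into $\cH_{t-\Delta}$. Both sets are bounded, and they have positive volume because $L_S$ is continuous. Therefore
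\[
\frac{\mu(\cH_{t-\Delta})}{\mu(\cH_{t+\Delta})}\ge\lambda^d\ge\Bigl(1-\frac1{2d}\Bigr)^d\ge\frac12.
\]
Assumption~\ref{ass:growth} thus holds with $C_g=2$ and $\rho=3/4$. Apply Theorem~\ref{thm:main} with $t_{\max}+\Delta\le17d\,rR$.
\end{proof}

\citet[Corollary~18]{qx} configure MLSA differently, on an enlargement of the ball determined by $\Sigma=\sum_ix_ix_i^\top$. Their remainder is of order
\[
\Bigl(1+rR+R\sqrt{rR/\lambda_{\min}(\Sigma)}\Bigr)\frac{d\log\max\{8,2nrR\}}{n}.
\]
Corollary~\ref{cor:logistic} runs the algorithm on the ball itself, has no logarithm, and allows $\Sigma$ to be singular.

\section{Conclusion}

The oracle inequality of Qian and Xu follows from the pointwise comparison \eqref{eq:key} between MLSA and one random hypothesis of nearly minimal risk. The leading constant is $c$ divided by a lower bound on an acceptance probability. Their growth condition supplies such a bound at once, and for finite classes a telescoping product supplies one without that condition.

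\end{document}
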